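# Streaming Robust Distinct Elements below Separation Two: A Euclidean Threshold at √3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The robust $F_0$ of a dataset is the least number of groups of diameter at most 1 that cover it. Chen and Zhang introduced this quantity and designed streaming algorithms for *well-shaped* data, in which every distance is at most 1 or greater than 2. We ask what happens when 2 is replaced by a smaller separation $c$, so that being a near-duplicate is no longer transitive. We consider one-pass, insertion-only streams of $m$ points in Euclidean space of unrestricted dimension, and show that the threshold for constant-factor approximation is $c=\sqrt3$. For every fixed $c>\sqrt3$, storing $O(\log m)$ points gives a constant factor that does not depend on the dimension. For every fixed $c<\sqrt3$, polylogarithmic space cannot give even a polylogarithmic factor. For $1.97\le c<2$, the best factor in polylogarithmic space is $3/2$, up to an arbitrarily small $\epsilon$. The lower bounds hold in dimension $O(\log m)$ and have the form $2^{(\log m)^{\Omega(1)}}$. The case $c=\sqrt3$ remains open.

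## 1. INTRODUCTION

Classical algorithms for distinct elements rely on equal items having equal representations. Chen and Zhang [5] dropped this assumption. In their model, two items are near-duplicates if they lie within a threshold distance, and the goal is to count groups of near-duplicates. Their algorithms are built for datasets with separation ratio at least 2, and for datasets that are close to these. This paper studies the following question:

> *Is separation 2 really needed? How small can the separation ratio be if we want to estimate the number of entities in one pass, in any dimension, while storing only a few items?*

**Motivation.** The number 2 comes from the triangle inequality. At this separation, a near-duplicate of a near-duplicate is again a near-duplicate, so the data splits into disjoint cliques. Below it, an item may resemble two items that do not resemble each other, as with successive edits of a document. Such data need not be close to well-shaped: three collinear points at unit spacing already have $F_0$-ambiguity $1/2$ in the sense of [5]. However, feature vectors are often Euclidean, and Euclidean distances obey more than the triangle inequality. We determine how much separation this saves.

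**Problem Definition.** The input is a stream $S$ of at most $m$ points of $\mathbb R^d$, in arbitrary order and possibly with repetitions. The bound $m\ge2$ is known. We rescale the distance threshold to 1.

**Definition 1 (Robust $F_0$ [5]).** *$F_0(S)$ is the minimum number of groups of diameter at most 1 into which $S$ can be partitioned.*

**Definition 2 (Separation).** *For $c\ge1$, the stream $S$ is $c$-separated if every pairwise distance is at most 1 or greater than $c$.*

This is $(1,c)$-sparsity in the terminology of [5]. An *$L$-approximation* algorithm outputs a number in $[F_0,L\cdot F_0]$ with probability at least $2/3$. All algorithms make one pass, and there are no deletions. Upper bounds count stored points, each with $O(1)$ additional words. Lower bounds count bits and allow unlimited computation.

**Our Contributions.** For fixed $c$, we prove the following.

1. If $\sqrt3<c\le2$, an $O(1/(c-\sqrt3))$-approximation can be computed by storing $O_c(\log m)$ points, in any dimension (Theorem 1). The algorithm accesses points only through their distances.

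2. If $c\ge1.97$, the same algorithm with a different output rule gives a $(3/2+\epsilon)$-approximation, storing $O(\epsilon^{-2}\log m)$ points (Theorem 2).

3. If $c<\sqrt3$, any $L$-approximation using $s$ bits in dimension $O_c(\log m)$ has $sL\ge 2^{(\log m)^{\Omega_c(1)}}$ (Theorem 3).

4. If $c<2$, any factor below $3/2$ in dimension $O_c(\log m)$ needs $2^{(\log m)^{\Omega(1)}}$ bits (Theorem 4).

Thus 2 is the threshold for $(1+\epsilon)$-approximation, while $\sqrt3$ is the threshold for constant factors. The interval between them depends on the norm, and it disappears in $\ell_1$ (Section 3.3).

**Related Work.** For well-shaped data, [5] gives a $(1+\epsilon)$-approximation in constant dimension, and in high dimension when the separation is $d^{3/2}$ or $\Omega(\log m)$. Distinct sampling in the same model was studied in [6]. Zhang [19] handles well-shaped data in any metric with $\tilde O(\sqrt m/\epsilon)$ words, and proves an $\Omega(\sqrt m)$ lower bound for factor 1.1 on general noisy data. Tsikouras et al. [17] obtain small sketches for tight, nearly orthogonal clusters. Liu and Zhang study frequency moments under an ambiguity parameter [14], and statistics of arbitrary similarity graphs, which need linear space in one pass [15]. Streaming independent sets of intervals and balls are studied in [3, 7]. For unit intervals the optimal factor is also $3/2$ [3]. We know of no earlier dimension-independent constant factor in polylogarithmic space for any $c<2$.

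We borrow several ideas. Sampling last occurrences is due to Chakraborty, Vinodchandran and Meel [4]. Counting items with few later neighbors comes from the matching-size estimators for sparse graphs of Cormode et al. [8] and McGregor and Vorotnikova [16]. In those works sparsity is assumed and vertices have names. Here sparsity must be derived from the geometry, and the algorithm never sees the cliques that play the role of vertices. Our lower bounds turn a Reed–Muller tester [2] into a geometric object, following the short code of Barak et al. [1] and the Cayley graph view of Gopalan et al. [11]. Theorem 4 adapts the short-path gadget of Esfandiari et al. [9].

**Preliminaries.** We regard stream items as distinct vertices even when their positions coincide. Two points are *adjacent* if their distance is at most 1, and $N[p]$ is the set of points adjacent to $p$, including $p$. Then $F_0$ is the least number of cliques covering $S$. Points with equal neighborhoods are *twins*. Twins are adjacent and lie in the same maximal cliques.

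For any points $x_1,\dots,x_t,y$,
$$\sum_{i<j}\|x_i-x_j\|^2\le t\sum_i\|x_i-y\|^2, \tag{1}$$
with equality when $y$ is the centroid of the $x_i$. Logarithms are to base 2.

## 2. DATASETS WITH SEPARATION ABOVE √3

Fix $\sqrt3<c\le2$. We use the following parameters.

| Symbol | Value | Role |
|---|---|---|
| $\rho$ | $\sqrt3-1$ | distance that forces twins |
| $\gamma$ | $1-3/c^2$ | margin above the threshold |
| $D$ | $\lceil 30/\gamma\rceil$ | degree cutoff for heavy cliques |
| $h$ | $14D$ | width cutoff for heavy cliques |
| $K$ | $2h+14$ | maximum list size |

### 2.1 The Algorithm

**The Idea.** On well-shaped data, $F_0$ is the number of points with no later neighbor. Below separation 2 this count can be far too small, since it equals 1 on a path presented from end to end. We could instead count the points with no later point within distance $\rho$. This count can be far too large, since it includes every vertex of a unit simplex.

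We therefore use the second count, but also discard each point that sees too many later neighbors at mutual distance above $\rho$. The main work is to show that enough points remain.

**Survivors.** Every point $p$ arrives as a *survivor* with an empty list $L_p$. When a later point $q$ arrives, each survivor $p$ is updated as follows.

- If $\|p-q\|\le\rho$, then $p$ dies.
- If $\rho<\|p-q\|\le1$, remove from $L_p$ all points within distance $\rho$ of $q$, and append $q$. If now $|L_p|>K$, then $p$ dies.

This process is deterministic, and the fate of $p$ depends only on $p$ and the points after it. We can therefore simulate it on a sample.

**Algorithm 1 (Sampling Survivors).** Let $T=C\epsilon^{-2}\log m$, where $0<\epsilon\le 1/2$ and $C$ is a large constant. Start with $\Gamma=\emptyset$ and $\ell=0$. For each arriving point $q$:

1. Update every $p\in\Gamma$ as above, and delete the points that die.
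2. Draw an independent level $\lambda(q)$ with $\Pr[\lambda(q)\ge i]=2^{-i}$ for $i\ge0$. If $\lambda(q)\ge\ell$, insert $q$ into $\Gamma$.
3. While $|\Gamma|>12(K+1)T$, increment $\ell$ and delete from $\Gamma$ the points of level below $\ell$.

At the end, return $2^\ell\sum_{p\in\Gamma}\phi(L_p)$, where $\phi$ is a weight with values in $[0,1]$. Until Section 2.3 we take $\phi\equiv1$.

### 2.2 The Analysis

Call a set *spread* if its pairwise distances exceed $\rho$. The *width* $w(X)$ is the largest size of a spread subset of $X$. Width is monotone and subadditive. Every list $L_p$ is spread at all times.

**Lemma 1.** *Let $S$ be $c$-separated.*

*(a) Points within distance $\rho$ are twins.*

*(b) If $a,b$ are not adjacent, then $w(N[a]\cap N[b])\le14$.*

*(c) If $Q$ is a maximal clique and $p\notin Q$, then $w(N[p]\cap Q)\le14$. In particular, distinct maximal cliques meet in a set of width at most 14.*

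*(d) Each point $p$ lies in maximal cliques $Q_1,Q_2$, possibly equal, with $w(N[p]\setminus(Q_1\cup Q_2))\le14$. Every other maximal clique containing $p$ has width at most 42.*

*Proof.* (a) A neighbor of one point is within distance $1+\rho<c$ of the other, so it is adjacent to the other.

(b) A common neighbor $x$ satisfies
$$\Big\|x-\frac{a+b}2\Big\|^2=\frac{\|x-a\|^2+\|x-b\|^2}2-\frac{\|a-b\|^2}4<1-\frac{c^2}4<\frac14. \tag{2}$$
For $t$ spread common neighbors, (1) gives $\binom t2\rho^2\le t^2/4$. Hence $1-1/t\le(2+\sqrt3)/4$, which implies $t\le14$.

(c) By maximality, some $q\in Q$ is not adjacent to $p$. Apply (b) to $p$ and $q$. For a second maximal clique $Q'$, take $p\in Q'\setminus Q$.

(d) If $N[p]$ is a clique, take $Q_1=Q_2=N[p]$. Otherwise choose non-adjacent $a,b\in N[p]$. By (1), a unit ball cannot contain three points at pairwise distance above $\sqrt3$. So $N[p]\setminus N[a]$ and $N[p]\setminus N[b]$ are cliques. Add $p$ to each and extend them to maximal cliques $Q_1,Q_2$. The rest of $N[p]$ lies in $N[a]\cap N[b]$, so (b) applies. Any other maximal clique through $p$ is contained in $N[p]$, and by (c) it has width at most $3\cdot14$. ∎

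Call a maximal clique *heavy* if its width exceeds $h$. By Lemma 1(d), each point lies in at most two heavy cliques. Let $H$ be the graph whose vertices are the heavy cliques, with an edge between any two that intersect. The next lemma is the source of the threshold.

**Lemma 2.** *The average degree of $H$ is at most $15/\gamma$.*

*Proof.* Write $H=(V,E)$. For each edge $e=QQ'$, choose $p_e\in Q\cap Q'$. If $e\neq f$ and $\|p_e-p_f\|\le\rho$, then $p_e$ and $p_f$ are twins, so they lie in at least three heavy cliques. This is impossible, so the chosen points are distinct and spread.

For a heavy clique $Q$ of degree $d_Q>0$, let $X_Q=\{p_e:e\ni Q\}$. Let $z_Q$ be the centroid of $X_Q$, and let $v_Q$ be the mean squared distance from the points of $X_Q$ to $z_Q$. Since $X_Q$ has diameter at most 1, the equality case of (1) gives $v_Q\le1/2$.

For $e=QQ'$, draw $x_e\in X_Q$ and $y_e\in X_{Q'}$ uniformly and independently. Then
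$$\mathbf E\|x_e-y_e\|^2=v_Q+v_{Q'}+\|z_Q-z_{Q'}\|^2\le1+2\|p_e-z_Q\|^2+2\|p_e-z_{Q'}\|^2 .$$
Summing over the edges,
$$\sum_e\mathbf E\|x_e-y_e\|^2\le|E|+2\sum_Qd_Qv_Q\le3|E|. \tag{3}$$

On the other hand, $x_e$ and $y_e$ are seldom adjacent. If $x_e\ne p_e$, then $x_e$ lies in two heavy cliques other than $Q'$, so $x_e\notin Q'$. By Lemma 1(c), it then has at most 14 neighbors in $X_{Q'}$. The probability of adjacency is therefore at most $1/d_Q+14/d_{Q'}$. Averaging with the symmetric bound gives $7.5(1/d_Q+1/d_{Q'})$, and these terms sum to at most $7.5|V|$.

So the left side of (3) is at least $c^2(|E|-7.5|V|)$. Rearranging gives $\gamma|E|\le7.5|V|$. ∎

**Correctness.** We now compare the number of survivors with $F_0=F_0(S)$.

**Lemma 3.** *There are at most $(K+1)F_0$ survivors at any time, and at least $F_0/2$ at the end.*

*Proof.* Consider the current survivors in one clique, and let $p$ be the earliest. Every other such survivor $q$ was appended to $L_p$. It is still there, because a point that removed it would also have killed it. So a clique contains at most $K+1$ survivors, which proves the first claim.

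For the second claim, note that a point survives if it has no later twin and its later neighbors have width at most $K$. We find two disjoint families of such points.

First, take a twin class that lies in no heavy clique, and let $p$ be its last point. Lemma 1(d) gives $w(N[p])\le2h+14=K$, so $p$ survives.

Second, take a heavy clique $Q$ of degree at most $D$ in $H$. By Lemma 2, at least half of the heavy cliques qualify. Call a point of $Q$ *private* if it lies in no other heavy clique. The non-private points of $Q$ have width at most $14D=h$, so a private point exists. Let $p$ be the last one.

Every twin of $p$ is a private point of $Q$, so $p$ has no later twin. The later points of $Q$ are not private, so they have width at most $h$. In Lemma 1(d), $Q$ must be one of $Q_1,Q_2$, and the other either equals $Q$ or is not heavy. Hence the later neighbors of $p$ have width at most $2h+14$, and $p$ survives. Different cliques $Q$ give different points.

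The heavy cliques and the twin classes outside them form a clique cover of $S$. This cover has at most twice as many members as the survivors just found. ∎

**Lemma 4.** *Let $X$ be the sum of $\phi(L_p)$ over all final survivors. If $X\ge F_0/2$, then Algorithm 1 returns a value in $(1\pm\epsilon)X$ with probability at least 0.99.*

*Proof.* After each point is processed, $\Gamma$ consists of the survivors of level at least $\ell$, with their correct lists. Let $\ell^*$ be the largest integer $i\ge0$ with $2^{-i}F_0\ge T$, or 0 if there is none.

By Lemma 3, the expected number of survivors of level at least $\ell^*$ is at most $2(K+1)T$ at each time. By a Chernoff bound and a union bound over time, this number never exceeds $12(K+1)T$, except with probability $m^{-\Omega(C)}$. In that case $\ell\le\ell^*$ throughout.

At level 0 the estimate is exact. For $1\le i\le\ell^*$, the weight of the final survivors of level at least $i$ is a sum of independent variables in $[0,1]$, with mean $2^{-i}X\ge T/2$. A second Chernoff bound and a union bound over $i$ finish the proof. ∎

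**Space and Time Complexities.** The algorithm stores $O(KT)$ lists of $O(K)$ points. Each arriving point is compared once with each stored point. We take $\epsilon=1/2$ and multiply the output by 4, which gives a number in $[F_0,6(K+1)F_0]$. Since $K=O(1/(c-\sqrt3))$, we have the following theorem.

**Theorem 1.** *Let $\sqrt3<c\le2$. On $c$-separated streams in Euclidean space of any dimension, an $O(1/(c-\sqrt3))$-approximation to $F_0$ can be computed in one pass, with probability 0.99, by storing $O((c-\sqrt3)^{-2}\log m)$ points.*

### 2.3 Separation Close to Two

Let $c=1.97$, which also covers all larger separations. Define $\phi(L)=1$ if $L$ is empty. Define $\phi(L)=1/2$ if $L$ is a single point or a non-adjacent pair, and $\phi(L)=0$ otherwise. We show that $F_0\le X\le\frac32F_0$ on each connected component.

**Cliques.** Suppose the component is a clique, so its $F_0$ is 1. Let $B$ be the set of its points with no later point within distance $\rho$. Every survivor $p$ lies in $B$, and its final list consists of the points of $B$ after $p$. The last point of $B$ contributes 1, the one before it contributes at most $1/2$, and the others contribute 0.

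**Other Components.** Let $\xi=\sqrt{4-c^2}$, so $2\xi<\rho$. Suppose $p$ has non-adjacent neighbors $a,b$, and place $p$ at the origin. By the parallelogram law, each $q\in N[p]\setminus N[a]$ satisfies $\|q+a\|<\xi$. So $N[p]\setminus N[a]$ has diameter below $\rho$, and the same holds for $N[p]\setminus N[b]$. By (2), $N[a]\cap N[b]$ has diameter at most $\xi$. Hence $N[p]$ consists of exactly three twin classes, those of $a$, $p$ and $b$, and each has diameter below $\rho$.

Now suppose $N[q]$ is a clique but the component is not. Then some neighbor $p$ of $q$ has a neighbor outside $N[q]$. This $p$ is of the type above, and $N[q]\subseteq N[p]$ consists of two of its three classes.

It follows that the twin classes of the component form a path, or a cycle that is not a triangle, and all have diameter below $\rho$. If there are $t$ classes, the component has $F_0=\lceil t/2\rceil$.

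The survivors are exactly the last points of the classes. Each final list is empty, a single point, or a non-adjacent pair. So the total weight is $(t+j)/2$, where $j$ counts the points with no later neighbor. These points are pairwise non-adjacent, so $1\le j\le\lceil t/2\rceil$. The weight therefore lies between $\lceil t/2\rceil$ and $\frac32\lceil t/2\rceil$.

We apply Lemma 4, divide the output by $1-\epsilon$, and rescale $\epsilon$.

**Theorem 2.** *Let $0<\epsilon\le1/2$. On $1.97$-separated streams in Euclidean space of any dimension, a $(3/2+\epsilon)$-approximation to $F_0$ can be computed in one pass, with probability 0.99, by storing $O(\epsilon^{-2}\log m)$ points.*

When $c\ge2$ every component is a clique, and counting only empty lists gives a $(1+\epsilon)$-approximation. This special case is the algorithm of [4] with adjacency in place of equality.

## 3. LOWER BOUNDS

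**The Idea.** Lemma 2 says that the line graph of a dense bipartite graph cannot be realized with separation bounded away above $\sqrt3$. We show that below $\sqrt3$, every bipartite graph has a lift whose line graph can be realized.

Suppose the edges of a graph are drawn as orthogonal unit segments, and each is represented by its midpoint. Incident edges then have squared distance $\frac14+\frac14$. The first and third edges of a path have squared distance $\frac14+1+\frac14$, which is three times as large. Exact orthogonality can be arranged by lifting the graph into a hypercube, but that makes the stream exponentially long. We shorten it by taking the quotient by a locally testable code.

### 3.1 A Geometric Lift

An *$M$-lift* of $K_{N,N}$ replaces each vertex by a *fiber* of $M$ vertices, and each edge by a perfect matching between the two fibers. We need the following result.

**Lemma 5 ([2, Theorem 1]).** *There is an absolute constant $\epsilon_1>0$ such that the following holds. Let $t<n$, and let $f:\mathbb F_2^n\to\mathbb F_2$ have relative Hamming distance $\delta$ from the polynomials of degree at most $t$. Then $f$ has nonzero sum on a uniformly random $(t+1)$-dimensional affine subspace with probability at least $\min\{2^t\delta,\epsilon_1\}$.*

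**Lemma 6.** *For each $0<\eta\le1/4$ there is an integer $r=\log(1/\eta)+O(1)$ with the following property. For every $N=2^k$ with $k>r$, the graph $K_{N,N}$ has an $M$-lift with no 4-cycle and with $M\le2^{(2k+1)^r}$. Its vertices can be mapped to Euclidean points $g(z)$ so that $\|g(z)-g(z')\|^2$ is*

- *equal to 1 if $z,z'$ are joined by an edge;*
- *at most 2 if they have a common neighbor;*
- *at least $2(1-\eta)$ if they are distinct and on the same side;*
- *at least $3(1-\eta)$ if they are on opposite sides and not joined.*

*Proof.* Let $r$ be the least integer with $2^r\ge\max\{4/\eta,3/\epsilon_1\}$. Identify each side of $K_{N,N}$ with $\mathbb F_2^k$, and its edge set with $P=\mathbb F_2^k\times\mathbb F_2^k$. Let $\mathcal R\subseteq\mathbb F_2^P$ be the Reed–Muller code of degree $2k-r-1$. It has minimum distance $2^{r+1}>4$ and codimension $\sum_{i\le r}\binom{2k}i\le(2k+1)^r$. Let $Z=\mathbb F_2^P/\mathcal R$, and let $|z|$ be the least Hamming weight in the coset $z$.

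*The graph.* The linear map
$$\pi(f)=\Big(\sum_xf(x),\ \sum_xf(x)\,x\Big)\in\mathbb F_2\times P$$
is onto. It vanishes on $\mathcal R$, because polynomials of degree below $2k$ sum to zero. So $\pi$ is defined on $Z$, and its fibers have a common size $M$.

Assign the fiber $\pi^{-1}(0,(i,0))$ to the left vertex $i$, and $\pi^{-1}(1,(0,j))$ to the right vertex $j$. Lift the edge $x=(i,j)$ to the matching $z\mapsto z+\mathbf 1_x$.

Distinct vertices on the same side have $|z+z'|$ even, and hence at least 2. If they have a common neighbor, it equals 2. Vertices on opposite sides have $|z+z'|$ odd. It equals 1 exactly when they are joined, since $z+z'=\mathbf 1_x$ forces $x=(i,j)$ after applying $\pi$.

Suppose there is a 4-cycle, lying over the edges $x_1,\dots,x_4$. Consecutive $x_i$ are distinct, and $\sum_i\mathbf 1_{x_i}\in\mathcal R$. By the minimum distance this sum is zero, so $x_1=x_3$. Then $x_2$ shares both its left and its right endpoint with $x_1$, a contradiction.

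*The embedding.* Let $\mathcal A$ be the set of affine subspaces of $P$ of codimension $r$. Define
$$g(z)=\sqrt{2^r/|\mathcal A|}\;\Big(\sum_{x\in A}z(x)\bmod2\Big)_{A\in\mathcal A}.$$
This does not depend on the representative of $z$. We have $\|g(z)-g(z')\|^2=\psi(z+z')$, where $\psi(z)=2^r\Pr_A[\sum_{x\in A}z(x)\ne0]$.

A random $A$ contains a given point with probability $2^{-r}$, and two given points with probability at most $2^{-2r}$. Take a representative of $z$ of weight $|z|$. Its sum on $A$ is zero if $A$ misses its support, and nonzero if $A$ meets its support exactly once. Therefore
$$|z|\big(1-(|z|-1)2^{-r}\big)\le\psi(z)\le|z|.$$
So $\psi(z)=1$ when $|z|=1$, and $\psi(z)\ge(1-\eta)|z|$ when $|z|\le5$. When $|z|\ge6$, Lemma 5 gives $\psi(z)\ge\min\{|z|/2,\epsilon_12^r\}\ge3$. All four claims follow. ∎

Represent a lifted edge $uv$ by the *edge point* $g(u)+g(v)$. The edge points of incident edges have squared distance at most 2.

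For disjoint edges $uv$ and $u'v'$, with $u,u'$ on the left, expanding the square shows that the squared distance of their edge points is
$$\psi(u+u')+\psi(v+v')+\psi(u+v')+\psi(u'+v)-\psi(u+v)-\psi(u'+v').$$
There is no 4-cycle, so at most one of $uv'$ and $u'v$ is an edge. The expression is therefore at least
$$(2+2+1+3)(1-\eta)-2=6-8\eta. \tag{4}$$

**Length and Dimension.** The streams below have length at most $N^3M$. Given $m$, choose the largest $k$ with $3k+(2k+1)^r\le\log m$. Then $N^3M\le m$, and for fixed $r$ and large $m$,
$$N=2^{\Omega((\log m)^{1/r})}. \tag{5}$$

In each reduction, all streams are drawn from one fixed set of at most $m$ points. Within a stream, every distance will be at most 1 or at least $c'$, for some fixed $c'>c$. The Johnson–Lindenstrauss lemma [12] maps any $m$ points into dimension $O(\epsilon^{-2}\log m)$ with distortion $1+\epsilon$. We apply it once to the fixed set, and then rescale and round. The resulting streams are $c$-separated and have the same adjacencies. They lie in dimension $O_c(\log m)$, and each point takes $\operatorname{polylog}m$ bits.

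### 3.2 Separation below √3

We reduce from estimating the vertex cover number $\tau$ of a bipartite graph. Any bound polynomial in $N$ would serve our purpose. We prove the following one in Appendix A and do not try to optimize it.

**Lemma 7.** *Consider streams of at most $N^3$ edges of $K_{N,N}$, with repetitions allowed. A one-pass $L$-approximation of $\tau$ needs $\Omega(\sqrt N/L)$ bits.*

Let $1\le c<\sqrt3$, and apply Lemma 6 with $\eta=(3-c^2)/8$. When an edge of a graph $G\subseteq K_{N,N}$ arrives, insert the edge points of its $M$ lifts, scaled by $1/\sqrt2$. Incident lifted edges give points at distance at most 1. By (4), disjoint ones give points at distance at least $\sqrt{3-4\eta}>c$.

In a bipartite graph, pairwise incident edges share a vertex. So $F_0$ equals the vertex cover number of the lift of $G$. A vertex cover of $G$ lifts to a vertex cover $M$ times as large, and the same is true of a matching. By König's theorem, $F_0=M\cdot\tau(G)$. Lemma 7 and (5) now give the following theorem, with $\theta=1/(r+1)$.

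**Theorem 3.** *For every fixed $1\le c<\sqrt3$ there is $\theta>0$ such that the following holds for all large $m$ and some $d=O_c(\log m)$. If a one-pass algorithm with $s$ bits $L$-approximates $F_0$ on $c$-separated streams of at most $m$ points in $\mathbb R^d$, then $sL\ge2^{(\log m)^\theta}$.*

### 3.3 Separation below Two

We use the Boolean hidden matching problem. Alice holds $x\in\{0,1\}^n$, where $4\mid n$. Bob holds a perfect matching of $\{1,\dots,n\}$ and a bit $y_{ij}$ for each matched pair. Either every matched pair satisfies $x_i\oplus x_j=y_{ij}$, or none does. Deciding which with probability $2/3$ requires a message of $\Omega(\sqrt n)$ bits from Alice to Bob. This version is due to Verbin and Yu [18], building on [10].

Apply Lemma 6 with $N=2n$ and $\eta=1/4$. Label each side of $K_{N,N}$ by the pairs $(i,b)$ with $b\in\{0,1\}$.

- Alice marks $(i,x_i)$ on both sides, for every $i$. She inserts $2g(z)$ for every $z$ in a marked fiber, and sends the memory state to Bob.
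- Bob joins each left vertex $(i,b)$ to the right vertex $(j,b\oplus y_{ij})$, where $j$ is the partner of $i$. This is a perfect matching. He inserts the edge points of its $NM$ lifted edges.

The edge point of $uv$ is at distance 1 from $2g(u)$ and from $2g(v)$. Every other pair of inserted points has squared distance at least 4. For two of Alice's points this follows from Lemma 6, and for two of Bob's it follows from (4). For a vertex $z\notin\{u,v\}$,
$$\|g(u)+g(v)-2g(z)\|^2=2\psi(u+z)+2\psi(v+z)-1\ge4(1-\eta)+2-1=4.$$

Thus a lifted edge needs two groups if both of its ends are marked, and one group otherwise. If all of Bob's equations hold, half of the edges have two marked ends and half have none, so $F_0=\frac32NM$. If none holds, every edge has one marked end, so $F_0=NM$. Here $r$ is an absolute constant, and (5) gives the following theorem.

**Theorem 4.** *There is an absolute constant $\theta>0$ such that the following holds for every fixed $1\le c<2$, all large $m$, and some $d=O_c(\log m)$. For $L<3/2$, a one-pass $L$-approximation of $F_0$ on $c$-separated streams of at most $m$ points in $\mathbb R^d$ needs at least $2^{(\log m)^\theta}$ bits.*

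Finally, Theorem 1 fails in $\ell_1$. Represent an edge $(i,j)$ by the point $\frac12(e_i,e_j)\in\mathbb R^{2N}$. Distinct incident edges are at $\ell_1$ distance 1 and disjoint edges are at distance 2, so $F_0=\tau$. By Lemma 7, every constant factor then needs polynomial space, for every $c<2$.

## 4. CONCLUSION

For one-pass, insertion-only streams in Euclidean space of unrestricted dimension, a logarithmic number of stored points gives a constant-factor estimate of robust $F_0$ at every fixed separation above $\sqrt3$. At every fixed separation below $\sqrt3$, polylogarithmic space does not suffice. On $[1.97,2)$ the optimal factor is $3/2$.

We have not settled the case $c=\sqrt3$, or the optimal factor between $\sqrt3$ and $1.97$. Our Euclidean lower bounds exceed every power of $\log m$ but are not polynomial in $m$. A lift of polynomial size in Lemma 6 would make them polynomial.

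## APPENDIX

## A. PROOF OF LEMMA 7

We compare two input distributions phase by phase, as in [13]. Assume that $N$ is large, that $L\le\sqrt N$, and that the algorithm has $s\ge1$ bits. Let $p=1/(40L)$.

**The Distributions.** Put each of the $2N$ vertices into a hidden set $W$ independently with probability $2p$. The stream has $N$ phases, which are independent given $W$. In phase $j$:

1. Choose a uniformly random subset $R_j\subseteq W$ and an independent uniform edge $e_j=u_jv_j$ of $K_{N,N}$. Let $V_j=R_j\cup\{u_j,v_j\}$.
2. Choose an independent fair bit $b(e)$ for each edge $e$. In the NO distribution only, reset $b(e_j)$ to 0.
3. List the edges inside $V_j$ whose bit is 1, in a fixed order.

In the NO distribution $W$ is a vertex cover. So $\tau\le N/(5L)$ with probability $1-o(1)$, by a Chernoff bound.

In the YES distribution, match the edges $e_j$ greedily. While the matching has fewer than $N/4$ edges, each phase extends it with probability at least $\frac12(\frac34)^2=\frac9{32}$. So $\tau\ge N/4$ with probability $1-o(1)$.

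An $L$-approximation therefore distinguishes the two distributions with advantage $1/3-o(1)$. By averaging, we fix the algorithm's coins while keeping this advantage. By Pinsker's inequality, the KL divergence of the final NO state from the final YES state is $\Omega(1)$. We show that it is $O(s^2/(p^2N))$, which proves the lemma.

**One Phase.** Let $\sigma_j$ be the state after phase $j$. Suppose phase $j$ starts in state $\sigma$, uses vertex set $V$, and has uniform bits. Let $I_j(e;V,\sigma)$ be the mutual information between $b(e)$ and the resulting state. Since the bits are independent,
$$0\le I_j(e;V,\sigma)\le1,\qquad\sum_eI_j(e;V,\sigma)\le s. \tag{6}$$

This mutual information is the average of two divergences, one for each value of $b(e)$. So conditioning on $b(e)=0$ changes the law of the resulting state by divergence at most $2I_j(e;V,\sigma)$. The variables $W,R_j,e_j$ have the same joint law in both distributions. By the chain rule and data processing, the divergence of the final states is at most
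$$2\sum_{j=1}^N\mathbf E_{\rm NO}\,I_j(e_j;V_j,\sigma_{j-1}).$$

Fix $j$ and write $I=I_j$, $R=R_j$ and $\sigma=\sigma_{j-1}$. Then $R$ and $\sigma$ are independent given $W$, and $e_j$ is independent of all three. It remains to prove
$$\sum_{u,v}\mathbf E\,I(uv;R\cup\{u,v\},\sigma)=O(s^2/p^2), \tag{7}$$
where the sum runs over the $N^2$ edges.

**Exposed Vertices.** Let $B=B(R,\sigma)$ be the set of vertices $x$ with $\Pr[x\in W\mid R,\sigma]<p/2$. No vertex of $R$ is in $B$. Given $R$ alone, the events $x\in W$ for $x\notin R$ are independent, each with probability $p'=p/(1-p)\ge p$.

Conditioning further on $\sigma$ changes the law of $W$ by divergence at most $\ln(1/\Pr[\sigma\mid R])$ nats. Divergence from a product law is at least the sum of the marginal divergences. A marginal of mean $q<p/2$ contributes at least $(p'-q)^2/(2p')\ge p/8$. Hence
$$|B|\le\frac8p\ln\frac1{\Pr[\sigma\mid R]}.$$
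There are at most $2^s$ states, so the event $\Pr[\sigma\mid R]<2^{-s-t}$ has probability at most $2^{-t}$. It follows that $\mathbf E|B|=O(s/p)$ and $\mathbf E|B|^2=O(s^2/p^2)$.

**Change of Measure.** The joint law of $(R,\sigma)$ is
$$\mu(R,\sigma)=\sum_{W\supseteq R}2^{-|W|}\Pr[W,\sigma].$$
So $\mu(R\cup\{x\},\sigma)=\mu(R,\sigma)\Pr[x\in W\mid R,\sigma]$. The map $R\mapsto R\cup\{x\}$ is at most two-to-one. Therefore, for every vertex $x$ and every function $F\ge0$,
$$\mathbf E\big[\mathbf 1_{x\notin B}\,F(R\cup\{x\},\sigma)\big]\le\frac4p\,\mathbf E\,F(R,\sigma). \tag{8}$$

We first add one endpoint to $R$. Using (6) when $u\in B$, and (8) followed by (6) when $u\notin B$, we get
$$\sum_{u,v}\mathbf E\,I(uv;R\cup\{u\},\sigma)\le s\,\mathbf E|B|+\frac{4s}p=O(s^2/p). \tag{9}$$
The same bound holds with $R\cup\{v\}$ in place of $R\cup\{u\}$.

Now split the sum in (7). The terms with both $u,v\in B$ contribute at most $\mathbf E|B|^2$. By (8), the terms with $v\notin B$ contribute at most $4/p$ times the left side of (9). The terms with $u\notin B$ are symmetric. The total is $O(s^2/p^2)$, which proves (7). Hence $s=\Omega(p\sqrt N)=\Omega(\sqrt N/L)$. ∎
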